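\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\dd}{\,\mathrm d}

\title{\bf A Short Proof of First-Order Equivalence for Binomial Likelihood Estimates in Instrumental Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an instrumental variable model, the plug-in estimates of the compliers' distribution functions need not be monotone. Lee, Bhattacharya, Qin and Small proposed to maximize a binomial likelihood over proper distribution functions, and their main theorem says that the two estimates agree to first order. We give a short proof of this theorem. It compares the maximizer with a running maximum of the plug-in estimate, and then with a copy of itself in which one fitted value is replaced by its neighbor. It needs no isotonic regression, no exponential tail bounds and no Lipschitz condition. The proof also identifies when the theorem is true: the equivalence holds exactly when the compliers' distribution functions are strictly increasing on the range considered. The original proof uses a stronger form of this condition, although the original statement omits it. The same argument reduces the binomial likelihood ratio statistic to the two-sample Anderson--Darling statistic.
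\end{abstract}

\section{Introduction}
\label{sec:intro}

An instrumental variable (IV) makes it possible to learn about a treatment that cannot itself be randomized. Under the conditions of \citet{angrist1996}, what can be learned concerns the compliers, whose treatment follows the instrument. Their two potential outcome distributions are identified, and \citet{abadie2002} estimated them by substituting empirical distribution functions into the identifying formulas. These \emph{plug-in} estimates are differences of increasing functions, so they can decrease and can leave $[0,1]$.

To obtain proper distribution functions, \citet{lee2016} used the \emph{binomial likelihood} (BL), a composite likelihood that had earlier been applied to mixtures by \citet{qin2014}. The outcome is dichotomized at each of a set of knots, and the resulting likelihoods are multiplied. The constrained maximizer, the \emph{maximum binomial likelihood} (MBL) estimate, has no closed form. The main result of \citet{lee2016}, their Theorem~1, is that it differs from the plug-in estimate by $o_P(n^{-1/2})$ in mean square, both over the knots and with respect to the outcome distribution. Their proof, the only one we know of, rests on a detailed analysis of the isotonic regression of the plug-in estimate.

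In this paper we prove the theorem from Donsker's theorem and elementary inequalities. Up to a constant, the negative binomial log-likelihood is a sum of Kullback--Leibler divergences, one for each knot, and the plug-in estimate makes all of them zero. We compare the maximizer with two feasible points. The first is a running maximum of the plug-in estimate; it shows that the sum of the fitted divergences tends to zero. The second is the maximizer with the value at one knot overwritten by the value at the next; it shows that the fitted divergences change slowly from knot to knot. Summation by parts then turns the average over the knots into the integral.

The theorem needs two clarifications, without which it is false. First, the compliers' distribution functions must be strictly increasing on the central range of the outcome. The original proof uses a linear lower bound on their increments, but the stated assumptions do not imply even strict increase. We assume only strict increase and show that it is necessary (Proposition~\ref{prop:nec}). Second, the estimate must be continued by its end values, rather than by $0$ and $1$, on two short strips next to the extreme knots (Remark~\ref{rem:ext}). We prove all four conclusions of the theorem in every case in which the theorem is true.

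The paper is arranged as follows. Section~\ref{sec:framework} sets up the model and reviews the earlier arguments. Section~\ref{sec:bl} rewrites the likelihood and states the main result (Theorem~\ref{thm:main}). Section~\ref{sec:test} treats the likelihood ratio test (Theorem~\ref{thm:test}), and Section~\ref{sec:disc} concludes. The proofs are in the supplementary material at the end. Sections~\ref{app:prelim} and~\ref{app:main} contain the whole proof of Theorem~\ref{thm:main}.

\section{Framework and Review}
\label{sec:framework}

\subsection{Assumptions and Identification}

We observe independent copies $(Z_i,D_i,Y_i)$, $1\le i\le n$, of a binary instrument $Z$, a binary treatment $D$ and a real outcome $Y$.

\begin{assumption}\label{as:iv}
There are potential treatments $D(0)\le D(1)$ and potential outcomes $Y(0),Y(1)$, jointly independent of $Z$, such that $D=D(Z)$ and $Y=Y(D)$.
\end{assumption}

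An individual is a never-taker ($nt$), a complier ($co$) or an always-taker ($at$) according as $(D(0),D(1))$ equals $(0,0)$, $(0,1)$ or $(1,1)$. Let $\phi_{nt},\phi_{co},\phi_{at}$ be the proportions of these classes, and put $\bm\phi=(\phi_{nt},\phi_{at})$. Let $F_{co}^{(d)}$ be the distribution function of $Y(d)$ among compliers, and write
\[
F_{zd}(t)=\pr(Y\le t\mid Z=z,D=d),\qquad H(t)=\pr(Y\le t).
\]
The observed outcomes of never-takers and always-takers have distribution functions $F_{nt}=F_{10}$ and $F_{at}=F_{01}$, and
\begin{equation}\label{eq:ident}
F_{co}^{(0)}=\frac{(1-\phi_{at})F_{00}-\phi_{nt}F_{10}}{\phi_{co}},\qquad
F_{co}^{(1)}=\frac{(1-\phi_{nt})F_{11}-\phi_{at}F_{01}}{\phi_{co}}.
\end{equation}
We collect these as $\bm F=(F_{co}^{(0)},F_{nt},F_{co}^{(1)},F_{at})$.

\begin{assumption}\label{as:reg}
{\rm(a)} $0<\pr(Z=1)<1$, and $\phi_{nt},\phi_{co},\phi_{at}>0$.
{\rm(b)} The four functions $F_{zd}$ are continuous and have the same support, an interval on which they are strictly increasing.
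\end{assumption}

\citet{lee2016} also require two-sided Lipschitz bounds on the $F_{zd}$. We do not use them.

Let $n_z$ and $n_{zd}$ count the observations with $Z=z$ and with $(Z,D)=(z,d)$. Let $\overline F_z$, $\overline F_{zd}$ and $\overline H$ be the empirical distribution functions of $Y$ in these groups and in the whole sample. The plug-in estimates $(\breve{\bm F},\breve{\bm\phi})$ are $\breve\phi_{nt}=n_{10}/n_1$, $\breve\phi_{at}=n_{01}/n_0$, $\breve\phi_{co}=1-\breve\phi_{nt}-\breve\phi_{at}$, $\breve F_{nt}=\overline F_{10}$, $\breve F_{at}=\overline F_{01}$, and the sample versions of \eqref{eq:ident}.

\subsection{First-Order Equivalence: Review of the Existing Arguments}

Several ways of making a given estimate monotone are known to leave its first-order behavior unchanged: rearrangement \citep{chernozhukov2010}, monotone envelopes \citep{daouia2013}, and isotonic regression \citep{westling2020}. The running maximum in our Lemma~\ref{lem:max} is a one-dimensional envelope of the kind studied by \citet{daouia2013}. The idea of its proof is that monotonicity can fail only over short distances, where equicontinuity controls the error. This idea is the content of Lemmas~2 and~3 of \citet{westling2020}. We give the argument in full, since we assume no Lipschitz bounds and must also respect the range $[0,1]$.

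The MBL estimate is not a coordinatewise correction of the plug-in estimate, because the likelihood couples four distribution functions and two proportions. \citet{lee2016} handle this by bounding the likelihood above and below by quadratics and inserting a monotone competitor. We keep this comparison, which is also used by \citet{tian2025}. Their competitor is the isotonic regression. They bound its error through the min--max formula, a union bound over pairs of knots, a fine grid, Chernoff and Hoeffding bounds, and moments of order statistics. This gives a polynomial rate, which absorbs the factor $\log n$ lost when they pass to the integral through the largest spacing. Our comparison of neighboring knots (Lemma~\ref{lem:nbr}) loses no such factor. No rate is then needed, and all of these estimates can be dropped.

\section{The Binomial Likelihood as a Sum of Divergences}
\label{sec:bl}

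\subsection{Constructing the Likelihood and the MBL Estimate}

Fix $0<\kappa<1/2$, and let
\[
I_\kappa=\{\ceil{n\kappa},\dots,\ceil{n(1-\kappa)}\},\qquad m=|I_\kappa|,\qquad J_\kappa=[H^{-1}(\kappa),H^{-1}(1-\kappa)].
\]
As in Remark~2 and the proofs of \citet{lee2016}, the knots $t_1<\dots<t_m$ are the order statistics $Y_{(j)}$, $j\in I_\kappa$. Proposition~\ref{prop:all} covers the choice of all $n$ order statistics.

At a knot $t$, only the cell $(z,d,b)=(Z,D,\bm 1\{Y\le t\})$ of an observation enters the likelihood. Call $q=(q_{zdb})_{z,d,b\in\{0,1\}}$ a \emph{table} if it is a probability vector in $(d,b)$ for each $z$. The population and empirical tables are
\[
p_{zdb}(t)=\pr(D=d,\bm 1\{Y\le t\}=b\mid Z=z),\qquad
\bar p_{zdb}(t)=\frac{\#\{i:Z_i=z,D_i=d,\bm 1\{Y_i\le t\}=b\}}{n_z}.
\]
The parameter at one knot is $x=(\theta_{co}^{(0)},\theta_{nt},\theta_{co}^{(1)},\theta_{at},\chi_{nt},\chi_{at})$. It ranges over the set $\cX$ on which the four $\theta$'s lie in $[0,1]$ and $\chi_{nt}$, $\chi_{at}$, $\chi_{co}=1-\chi_{nt}-\chi_{at}$ are nonnegative. It determines the table $P(x)$ with
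\[
P_{001}=\chi_{co}\theta_{co}^{(0)}+\chi_{nt}\theta_{nt},\quad
P_{011}=\chi_{at}\theta_{at},\quad
P_{101}=\chi_{nt}\theta_{nt},\quad
P_{111}=\chi_{co}\theta_{co}^{(1)}+\chi_{at}\theta_{at},
\]
where $P_{zd0}$ is obtained from $P_{zd1}$ by replacing each $\theta$ by $1-\theta$. These formulas define a polynomial map on $\R^6$, and they can be solved:
\begin{equation}\label{eq:inv}
\begin{aligned}
\chi_{nt}&=P_{100}+P_{101},\quad & \chi_{nt}\theta_{nt}&=P_{101},\quad & \chi_{co}\theta_{co}^{(0)}&=P_{001}-P_{101},\\
\chi_{at}&=P_{010}+P_{011}, & \chi_{at}\theta_{at}&=P_{011}, & \chi_{co}\theta_{co}^{(1)}&=P_{111}-P_{011}.
\end{aligned}
\end{equation}
Thus $P$ has a smooth inverse, with values in $\R^6$, on the tables for which the three $\chi$'s are positive. This is the familiar fact that the IV model with a binary outcome is saturated; see, for example, \citet{kline2019}. The true parameter and the plug-in estimate are
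\[
x^\circ(t)=(\bm F(t),\bm\phi)=P^{-1}(p(t)),\qquad \breve x(t)=(\breve{\bm F}(t),\breve{\bm\phi})=P^{-1}(\bar p(t)).
\]

Apart from a term that involves only $\pr(Z=1)$, the binomial log-likelihood of \citet{lee2016} is
\begin{equation}\label{eq:lik}
\ell(x_1,\dots,x_m)=\frac1m\sum_{j=1}^m\sum_{z,d,b}n_z\,\bar p_{zdb}(t_j)\log P_{zdb}(x_j)
=\text{constant}-\frac nm\sum_{j=1}^m K_j(x_j),
\end{equation}
where, with $w_z=n_z/n$ and $0\log0=0$,
\[
K(a,q)=\sum_{z,d,b}w_z\,a_{zdb}\log\frac{a_{zdb}}{q_{zdb}},\qquad K_j(x)=K(\bar p(t_j),P(x)).
\]

\begin{definition}\label{def:mbl}
A sequence $(x_1,\dots,x_m)\in\cX^m$ is \emph{feasible} if each of its four $\theta$-coordinates is nondecreasing in $j$. An MBL estimate $\hat x_j=(\hat{\bm F}(t_j),\hat{\bm\phi}(t_j))$, $1\le j\le m$, is any feasible maximizer of $\ell$. We set $\hat{\bm F}(t)=\hat{\bm F}(t_j)$ on $[t_j,t_{j+1})$. At points of $J_\kappa$ below $t_1$ or above $t_m$, we give $\hat{\bm F}$ its value at the nearest knot.
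\end{definition}

A maximizer exists because the feasible set is compact and $\ell$ is upper semicontinuous. The bounds below hold for all maximizers at once, so uniqueness is not needed.

\subsection{Asymptotic Properties of the MBL Estimates}

Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:iv} and~\ref{as:reg} hold, and let $F_{co}^{(0)}$ and $F_{co}^{(1)}$ be strictly increasing on $J_\kappa$. Then
\begin{align}
\frac1{|I_\kappa|}\sum_{j\in I_\kappa}\big\|\sqrt n\{\hat{\bm F}(Y_{(j)})-\breve{\bm F}(Y_{(j)})\}\big\|^2&=o_P(1),\label{eq:c1}\\
\int_{J_\kappa}\big\|\sqrt n\{\hat{\bm F}(t)-\breve{\bm F}(t)\}\big\|^2\dd H(t)&=o_P(1),\label{eq:c2}\\
\frac1{|I_\kappa|}\sum_{j\in I_\kappa}\big\|\sqrt n\{\hat{\bm\phi}(Y_{(j)})-\breve{\bm\phi}\}\big\|^2&=o_P(1),\label{eq:c3}\\
\sqrt n\Big(\frac1{|I_\kappa|}\sum_{j\in I_\kappa}\hat\phi_s(Y_{(j)})-\breve\phi_s\Big)&=o_P(1),\qquad s\in\{nt,at\}.\label{eq:c4}
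\end{align}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{app:main}.
\end{proof}

These are the four conclusions of Theorem~1 of \citet{lee2016}. \citet{westling2020} noted that flat stretches may destroy equivalences of this kind. Here they always do, so the condition on the compliers cannot be weakened.

\begin{proposition}\label{prop:nec}
Let Assumptions~\ref{as:iv} and~\ref{as:reg} hold. If $F_{co}^{(0)}$ or $F_{co}^{(1)}$ is not strictly increasing on $J_\kappa$, then \eqref{eq:c1} and \eqref{eq:c2} both fail, for the MBL estimate and for every other estimate with nondecreasing coordinates.
\end{proposition}
\begin{proof}
The proof is in Section~\ref{app:nec}.
\end{proof}

For example, let $F_{nt}$ and $F_{at}$ be standard normal, and let both complier distributions be uniform on $[-2,-1]\cup[1,2]$. Each $F_{zd}$ has a density bounded above and away from zero on compact sets, so all the stated assumptions of \citet{lee2016} hold. Yet the complier distribution functions are constant near the median of $H$, and the conclusion fails for every $\kappa$. The missing condition enters Section~B of their supplement, where the lower Lipschitz bound assumed for $F_{zd}$ is applied to the compliers. Theorem~\ref{thm:main} includes the case in which that bound does hold for the compliers.

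\begin{remark}\label{rem:ext}
Remark~3 of \citet{lee2016} extends $\hat{\bm F}$ by $0$ and $1$ beyond the knots. With central knots, this cannot be taken literally in \eqref{eq:c2}. With probability bounded away from zero we have $H(t_1)-\kappa>n^{-1/2}$, and setting $\hat F_{nt}=0$ on that strip contributes order $\sqrt n$ to the integral. Their proof bounds the strips by the errors at the end knots, in line with Definition~\ref{def:mbl}. Under any extension, Theorem~\ref{thm:main} gives \eqref{eq:c2} over $J_\kappa\cap[t_1,t_m]$.
\end{remark}

In practice \citet{lee2016} recommend using every observation as a knot. The question of extension then does not arise, and the same proof applies after a localization.

\begin{proposition}\label{prop:all}
Let Assumptions~\ref{as:iv} and~\ref{as:reg} hold, and let $F_{co}^{(0)}$ and $F_{co}^{(1)}$ be strictly increasing on $J_{\kappa_0}$ for some $0<\kappa_0<\kappa$. Then \eqref{eq:c1}--\eqref{eq:c4} also hold for the MBL estimate with knots $Y_{(1)},\dots,Y_{(n)}$.
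\end{proposition}
\begin{proof}
The proof is in Section~\ref{app:all}.
\end{proof}

\section{Extension to Hypothesis Testing}
\label{sec:test}

Return to the central knots, and consider $H_0:F_{co}^{(0)}=F_{co}^{(1)}$. The binomial likelihood ratio statistic $T_n$ is twice the difference between the maximum of $\ell$ over all feasible sequences and its maximum over those with $\theta_{co}^{(0)}=\theta_{co}^{(1)}$ at every knot. \citet{lee2016} also define a simple version that ignores $D$. On the same knots it equals
\[
T_n^{simple}=\frac2m\sum_{j=1}^m\sum_{z=0}^1n_z\kl\big(\overline F_z(t_j),\overline H(t_j)\big),\qquad
\kl(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}.
\]

\begin{theorem}\label{thm:test}
Under the hypotheses of Theorem~\ref{thm:main} and under $H_0$,
\[
T_n=T_n^{simple}+o_P(1)=\frac1{1-2\kappa}\cdot\frac{n_0n_1}{n}\int_{[t_1,t_m]}\frac{\{\overline F_0(t)-\overline F_1(t)\}^2}{\overline H(t)\{1-\overline H(t)\}}\dd\overline H(t)+o_P(1).
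\]
\end{theorem}
\begin{proof}
The proof is in Section~\ref{app:test}.
\end{proof}

The right side is a trimmed form of the two-sample Anderson--Darling statistic \citep{pettitt1976}. This is the expansion derived under $H_0$ in the proof of Theorem~2 of \citet{lee2016}. Their displayed statement omits the square, and also the factor $(1-2\kappa)^{-1}$ that comes from averaging over $m$ knots. Their derivation inverts a $5\times5$ Hessian at each knot. We avoid this because the null maximizer at a single knot is explicit: it pools the two arms for $\bm 1\{Y\le t\}$ and keeps the empirical law of $D$ given $Z$ and $\bm 1\{Y\le t\}$.

\section{Discussion}
\label{sec:disc}

The proof uses three features of the problem. The model at each knot is saturated, the unconstrained estimate is asymptotically equicontinuous, and the empirical table moves by $O(1/n)$ between adjacent knots. The last feature, together with the fact that repeating a value preserves monotonicity, replaces the quantitative analysis of isotonic regression.

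Like the original theorem, Theorem~\ref{thm:main} is a mean-square statement without a rate. We have not addressed the intermediate rate in the supplement of \citet{lee2016}, or the pointwise equivalence mentioned in their Remark~5. It would also be of interest to find the limit law of the MBL estimate when a complier distribution function has a flat stretch.

\appendix
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Preliminaries}
\label{app:prelim}

Replacing $Y$ by $H(Y)$ preserves the order of the observations and all the statements to be proved. We therefore assume that $Y$ is uniform on $[0,1]$. Then $J_\kappa=[\kappa,1-\kappa]$ and $\mathrm dH=\mathrm dt$, and almost surely there are no ties. Put $U=[\kappa/2,1-\kappa/2]$.

By Assumption~\ref{as:reg}, the entries of $p(t)$ are bounded away from zero on $U$. By the Glivenko--Cantelli theorem there is thus a constant $c>0$ such that, with probability tending to one,
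\begin{equation}\label{eq:good}
\text{the knots lie in $U$, and }\ w_z,\ \breve\phi_{nt},\ \breve\phi_{co},\ \breve\phi_{at},\ \bar p_{zdb}(t)\ \ge c\quad\text{for all $z,d,b$ and $t\in U$.}
\end{equation}
We work on this event. The letter $C$ denotes finite constants that depend only on $\kappa$ and the law of $(Z,D,Y)$.

\subsection{Basic inequalities}

For probability vectors $a$ and $q$,
\[
\tfrac12\Big(\sum_i|a_i-q_i|\Big)^2\le\sum_i a_i\log\frac{a_i}{q_i}\le\sum_i\frac{(a_i-q_i)^2}{q_i}.
\]
The first bound is Pinsker's inequality \citep[Lemma~2.5]{tsybakov2009}, and the second follows from $\log y\le y-1$. Hence, for tables $a$ and $q$,
\begin{equation}\label{eq:kl}
\frac c2\|a-q\|^2\le K(a,q)\le\frac{\|a-q\|^2}{\min_{z,d,b}q_{zdb}}.
\end{equation}

\begin{lemma}\label{lem:quad}
For every $j$ and $x\in\cX$ we have $\|x-\breve x(t_j)\|^2\le CK_j(x)$. If $\|x-\breve x(t_j)\|\le1/C$, then also $K_j(x)\le C\|x-\breve x(t_j)\|^2$.
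\end{lemma}

\begin{proof}
By \eqref{eq:inv}, each class proportion $\chi$, and its product $\chi\theta$ with a corresponding $\theta$-coordinate, is an affine function of $P(x)$. The matching plug-in quantities $\breve\phi$ and $\breve\phi\breve F(t_j)$ are the same affine functions of $\bar p(t_j)$. Since
\[
\breve\phi\,\{\theta-\breve F(t_j)\}=\{\chi\theta-\breve\phi\breve F(t_j)\}-\theta(\chi-\breve\phi),\qquad \breve\phi\ge c,\quad 0\le\theta\le1,
\]
we get $\|x-\breve x(t_j)\|\le C\|P(x)-\bar p(t_j)\|$. The reverse inequality holds, with another constant, because $P$ is a polynomial and $\|\breve x(t_j)\|\le C$. In particular, the entries of $P(x)$ are at least $c/2$ when $x$ is close enough to $\breve x(t_j)$. Both claims now follow from \eqref{eq:kl}.
\end{proof}

\subsection{Equicontinuity}

Say that a random function $G_n$ is \emph{regular} for a continuous function $G$ on $U$ if $\sup_U|G_n-G|=O_P(n^{-1/2})$ and, for every random sequence $\delta_n=o_P(1)$,
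\begin{equation}\label{eq:equi}
\sup_{s,t\in U,\ |s-t|\le\delta_n}\big|(G_n-G)(s)-(G_n-G)(t)\big|=o_P(n^{-1/2}).
\end{equation}
Donsker's theorem \citep[Theorem~19.3]{vaart1998} states that the empirical process of an i.i.d.\ real sample converges weakly, in the uniform norm, to a time-changed Brownian bridge. The limit has continuous paths when the sampled distribution is continuous. Apply this to the variable $Y+4Z+2D$, whose ranges in the four groups are disjoint. It shows that $n_z/n$, $n_{zd}/n$ and $n^{-1}\#\{i:Z_i=z,D_i=d,Y_i\le t\}$ are regular for their expectations.

A smooth function $f$ of finitely many regular estimates is again regular. Indeed, Taylor's formula gives $f(G_n)-f(G)=\nabla f(G)\cdot(G_n-G)+O_P(1/n)$ uniformly on $U$, and $\nabla f(G)$ is continuous there. Thus the coordinates of $\bar p$ and $\breve{\bm F}$ are regular for those of $p$ and $\bm F$. Donsker's theorem also gives
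\begin{equation}\label{eq:quant}
\max_{1\le j\le n}|Y_{(j)}-j/n|\le\sup_{0\le t\le1}|\overline H(t)-t|=O_P(n^{-1/2}).
\end{equation}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Write $k_j=K_j(\hat x_j)$ for the fitted divergences and $S=\sum_{j=1}^mk_j$. By \eqref{eq:lik}, $S$ is the minimum of $\sum_jK_j(x_j)$ over feasible sequences.

\subsection{Comparison with a running maximum}
\label{app:first}

For Theorem~\ref{thm:main} we use the next lemma with $u_j=t_j$, $\alpha=0$ and $\beta=1$. The extra generality is for Proposition~\ref{prop:all}.

\begin{lemma}\label{lem:max}
Let $G$ be continuous and nondecreasing on $U$ and strictly increasing on $J_\kappa$, and let $G_n$ be regular for $G$. Let $u_1<\dots<u_r$ be a possibly random block of consecutive order statistics with $u_1\ge\kappa-o_P(1)$ and $u_r\le1-\kappa+o_P(1)$. Let $\alpha\le\beta$ be random numbers with $\alpha\le G(u_1)+O_P(n^{-1/2})$ and $\beta\ge G(u_r)-O_P(n^{-1/2})$. Then there are $\alpha\le g_1\le\dots\le g_r\le\beta$ such that
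\[
\sum_{j=1}^r\{g_j-G_n(u_j)\}^2=o_P(1).
\]
\end{lemma}

\begin{proof}
Let $e_n=O_P(n^{-1/2})$ be the largest of $\sup_U|G_n-G|$, $\alpha-G(u_1)$ and $G(u_r)-\beta$. Put
\[
\delta_n=\max\{u_j-u_i:\ i\le j,\ G(u_j)-G(u_i)\le2e_n\}.
\]
For each small $\delta>0$, compactness gives $\gamma>0$ such that $G$ increases by at least $\gamma$ over every interval of length $\delta$ in $J_\kappa$. Hence $\pr(\delta_n\ge2\delta)\le\pr(2e_n\ge\gamma)+o(1)\to0$, that is, $\delta_n=o_P(1)$.

Let $M_j=\max_{i\le j}G_n(u_i)$, and let the maximum be attained at $i$. Then $G_n(u_i)\ge G_n(u_j)$, so $G(u_j)-G(u_i)\le2e_n$ and $u_j-u_i\le\delta_n$. Since $G(u_i)\le G(u_j)$, \eqref{eq:equi} gives
\[
0\le M_j-G_n(u_j)\le(G_n-G)(u_i)-(G_n-G)(u_j)=o_P(n^{-1/2})
\]
uniformly in $j$. Therefore $\sum_j\{M_j-G_n(u_j)\}^2=o_P(1)$.

Let $g_j$ be the point of $[\alpha,\beta]$ nearest to $M_j$; it is nondecreasing in $j$. Monotonicity of $G$ gives $|M_j-G(u_j)|\le e_n$. So if $M_j<\alpha$, then
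\[
G(u_j)-e_n\le M_j<\alpha\le G(u_1)+e_n,
\]
which implies $g_j-M_j\le2e_n$ and $u_j-u_1\le\delta_n$. Similarly, $M_j>\beta$ implies $M_j-g_j\le2e_n$ and $u_r-u_j\le\delta_n$. By \eqref{eq:quant}, only $o_P(n)$ observations lie within $\delta_n$ of $u_1$ or $u_r$. Hence $\sum_j(g_j-M_j)^2\le4e_n^2\,o_P(n)=o_P(1)$.
\end{proof}

All four coordinates of $\bm F$ are continuous, and they are strictly increasing on $J_\kappa$: the complier coordinates by hypothesis, and the other two by Assumption~\ref{as:reg}(b). Apply Lemma~\ref{lem:max} to each coordinate of $\breve{\bm F}$, and keep the proportions equal to $\breve{\bm\phi}$. This gives a feasible sequence $(\tilde x_j)$ with $\sum_j\|\tilde x_j-\breve x(t_j)\|^2=o_P(1)$. With probability tending to one every term of this sum is small enough for the second bound of Lemma~\ref{lem:quad}, and then
\begin{equation}\label{eq:S}
C^{-1}\sum_j\|\hat x_j-\breve x(t_j)\|^2\le S\le\sum_jK_j(\tilde x_j)\le C\sum_j\|\tilde x_j-\breve x(t_j)\|^2=o_P(1).
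\end{equation}
As $n/m$ is bounded, this proves \eqref{eq:c1} and \eqref{eq:c3}. The Cauchy--Schwarz inequality gives \eqref{eq:c4} from \eqref{eq:c3}.

\subsection{Comparison of neighboring knots}
\label{app:second}

\begin{lemma}\label{lem:nbr}
If $S=o_P(1)$, then $\sum_{j<m}|k_{j+1}-k_j|=o_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $|i-j|=1$. Replacing $\hat x_i$ by $\hat x_j$ leaves the sequence feasible and changes only the $i$th term of the objective. Hence $k_i\le K_i(\hat x_j)$. With $a=\bar p(t_j)$, $a'=\bar p(t_i)$ and $q=P(\hat x_j)$, this reads
\[
k_i-k_j\le K(a',q)-K(a,q)=K(a',a)+\sum_{z,d,b}w_z(a'_{zdb}-a_{zdb})\log\frac{a_{zdb}}{q_{zdb}}.
\]
The tables $a$ and $a'$ differ in the cell of one observation, so $\|a'-a\|\le C/n$, and $K(a',a)\le C/n^2$ by \eqref{eq:kl}. Also $\|a-q\|\le C\sqrt{k_j}\le C\sqrt S$ by \eqref{eq:kl}. With probability tending to one, simultaneously for all $j$, the entries of $q$ are therefore at least $c/2$, and each logarithm is at most $C\sqrt{k_j}$ in absolute value. Thus
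\[
k_i-k_j\le C/n^2+C\sqrt{k_j}/n.
\]
Use this for both orders of each adjacent pair. Since $\sum_j\sqrt{k_j}\le\sqrt{nS}$, we obtain
\[
\sum_{j<m}|k_{j+1}-k_j|\le C/n+C\sqrt{S/n}=o_P(n^{-1/2}).\qedhere
\]
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}
\label{app:third}

It remains to prove \eqref{eq:c2}. Cut $J_\kappa$ at $t_2,\dots,t_m$ into the pieces
\[
B_1=J_\kappa\cap(-\infty,t_2),\qquad B_j=J_\kappa\cap[t_j,t_{j+1})\ \ (1<j<m),\qquad B_m=J_\kappa\cap[t_m,\infty),
\]
and let $\omega_j$ be the length of $B_j$. On $B_j$ we have $\hat{\bm F}=\hat{\bm F}(t_j)$. By Lemma~\ref{lem:quad}, the left side of \eqref{eq:c2} is at most
\begin{equation}\label{eq:split}
Cn\sum_j\omega_jk_j+2n\sum_j\int_{B_j}\|\breve{\bm F}(t)-\breve{\bm F}(t_j)\|^2\dd t.
\end{equation}
The integrand vanishes on $[t_1,t_m]$. By \eqref{eq:quant}, the rest of $J_\kappa$ has length $O_P(n^{-1/2})$ and contains $O_P(\sqrt n)$ observations, and $\breve{\bm F}$ jumps by at most $C/n$ at each observation. The second term of \eqref{eq:split} is therefore $n\cdot O_P(n^{-1/2})\cdot O_P(n^{-1})=o_P(1)$.

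For the first term we sum by parts, as in Koksma's inequality. Put
\[
E_j=\omega_1+\dots+\omega_j-(1-2\kappa)j/m,\qquad\text{so that } E_0=E_m=0.
\]
For $0<j<m$, the number $\kappa+\omega_1+\dots+\omega_j$ is the point of $J_\kappa$ nearest to $t_{j+1}$. By \eqref{eq:quant}, $t_{j+1}=\kappa+(1-2\kappa)j/m+O_P(n^{-1/2})$ uniformly in $j$. Hence $\max_j|E_j|=O_P(n^{-1/2})$, and \eqref{eq:S} and Lemma~\ref{lem:nbr} give
\[
\sum_j\omega_jk_j=\frac{1-2\kappa}m\,S-\sum_{j<m}E_j(k_{j+1}-k_j)=o_P(n^{-1})+O_P(n^{-1/2})\,o_P(n^{-1/2})=o_P(n^{-1}).
\]
This proves \eqref{eq:c2} and completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proofs of Propositions \ref{prop:nec} and \ref{prop:all}}

\subsection{Proof of Proposition \ref{prop:nec}}
\label{app:nec}

By symmetry, suppose that $F=F_{co}^{(0)}$ is not strictly increasing on $J_\kappa$, and write $\breve F=\breve F_{co}^{(0)}$. Then $F$ is constant on a neighborhood of some interval $[u-\rho,u+\rho]$, $\rho>0$, in the interior of $J_\kappa$. Define
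\[
h=\bm 1_{[u-\rho,u)}-\bm 1_{[u,u+\rho)},\qquad g(y)=\int_y^1h(t)\dd t,\qquad W_n=\sqrt n\int h\breve F\dd t.
\]
By \eqref{eq:inv}, $\breve\phi_{co}W_n/\sqrt n$ is the sample mean of $(1-D)g(Y)$ in the arm $Z=0$ minus its sample mean in the arm $Z=1$. The population means differ by $\phi_{co}\int hF\dd t=0$. In each arm the variable $(1-D)g(Y)$ is zero with positive probability and nonzero with positive probability, by Assumption~\ref{as:reg}. So $W_n$ converges in law to a nondegenerate centered normal variable.

Every nondecreasing $G$ satisfies $\int hG\dd t\le0$. By the Cauchy--Schwarz inequality,
\[
W_n\le\sqrt n\int h(\breve F-G)\dd t\le\Big(\int_{J_\kappa}n(\breve F-G)^2\dd t\Big)^{1/2}.
\]
Since $\pr(W_n>1)$ has a positive limit, \eqref{eq:c2} fails.

For \eqref{eq:c1}, let $h_j=1$ for the $\lfloor n\rho\rfloor$ consecutive indices ending at $\lfloor nu\rfloor$, let $h_j=-1$ for the next $\lfloor n\rho\rfloor$ indices, and let $h_j=0$ otherwise. Put $W_n'=n^{-1/2}\sum_jh_j\breve F(Y_{(j)})$. With probability tending to one, $F$ is constant on the order statistics involved, so $\breve F$ may be replaced by $\breve F-F$ in both $W_n'$ and $W_n$. Regularity and \eqref{eq:quant} then give $W_n'=W_n+o_P(1)$. As before, $\sum_jh_jG(Y_{(j)})\le0$ implies $W_n'\le\{\sum_{j\in I_\kappa}(\breve F-G)^2(Y_{(j)})\}^{1/2}$. Hence \eqref{eq:c1} fails.\qed

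\subsection{Proof of Proposition \ref{prop:all}}
\label{app:all}

Now $t_j=Y_{(j)}$ for $1\le j\le n$, and again $k_j=K_j(\hat x_j)$. We first show that $\sum_{j=1}^nk_j=O_P(1)$. The true parameter is feasible, so
\[
\sum_{j=1}^nk_j\le\sum_{i=1}^nK(\bar p(Y_i),p(Y_i)).
\]
Fix $i$, and condition on $Z_1,\dots,Z_n$ and $(D_i,Y_i)$. For $N$ independent draws from a law on four points, $N$ times the divergence of the empirical law from the true law is at most Pearson's statistic, whose mean is $3$. So the arm not containing observation $i$ contributes at most $3$ to the conditional mean of $nK(\bar p(Y_i),p(Y_i))$. In the other arm, the empirical law is a mixture of the empirical law of the remaining observations and a point mass. By convexity of the divergence, this arm contributes at most $3-\log p_{Z_iD_i1}(Y_i)$.

We have $p_{zd1}(t)=\pr(D=d\mid Z=z)F_{zd}(t)$, and $F_{Z_iD_i}(Y_i)$ is uniform. Hence $\E\{-\log p_{Z_iD_i1}(Y_i)\}\le\log2+1$. It follows that $\E\sum_jk_j\le8$.

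Choose $\kappa_1\in(\kappa_0,\kappa)$, and use Section~\ref{app:prelim} and Lemma~\ref{lem:max} with $\kappa_0$ in place of $\kappa$, for the knots indexed by $I_{\kappa_0}$. Let $L$ minimize $k_j$ over the indices of $I_{\kappa_0}$ below $I_{\kappa_1}$, and let $R$ minimize it over those above $I_{\kappa_1}$. Each range has order $n$ indices, so $k_L+k_R=O_P(1/n)$. By Lemma~\ref{lem:quad} and regularity, $\hat{\bm F}-\bm F$ is $O_P(n^{-1/2})$ at $t_L$ and at $t_R$.

Apply Lemma~\ref{lem:max} to each coordinate on the block $t_L,\dots,t_R$, taking for $\alpha$ and $\beta$ the values of that coordinate of $\hat{\bm F}$ at $t_L$ and $t_R$. Substitute the resulting values, together with $\breve{\bm\phi}$, for $\hat x_L,\dots,\hat x_R$. The choice of $\alpha$ and $\beta$ keeps the whole sequence feasible. As in \eqref{eq:S}, we conclude that $\sum_{j=L}^Rk_j=o_P(1)$, which gives \eqref{eq:c1}, \eqref{eq:c3} and \eqref{eq:c4}.

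Sections~\ref{app:second} and~\ref{app:third} use only the smallness of this sum and the feasibility of copying a neighbor. They therefore apply to the knots indexed by $I_{\kappa_1}$. With probability tending to one $J_\kappa$ lies between the first and last of those knots, and \eqref{eq:c2} follows.\qed

\section{Proof of Theorem \ref{thm:test}}
\label{app:test}

By \eqref{eq:lik}, $T_n=(2n/m)(S_0-S)$, where $S_0$ is the minimum of $\sum_jK_j(x_j)$ over feasible sequences satisfying the null constraint. By \eqref{eq:S}, $S=o_P(1)$, so it suffices to evaluate $S_0$.

For a table $q$, write $q_{z\cdot b}=q_{z0b}+q_{z1b}$. The definition of $P$ gives
\begin{equation}\label{eq:null}
P_{0\cdot1}-P_{1\cdot1}=\chi_{co}\big(\theta_{co}^{(0)}-\theta_{co}^{(1)}\big).
\end{equation}
Under the null constraint, therefore, $q=P(x)$ has margins $q_{0\cdot b}=q_{1\cdot b}=:q_b$. Note that $\bar p_{z\cdot1}=\overline F_z$ and $\sum_zw_z\overline F_z=\overline H$. For any table $q$ with equal margins, splitting the logarithm in $K$ into a marginal and a conditional part gives, at each $t\in U$,
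\begin{equation}\label{eq:chain}
K(\bar p,q)=\underbrace{\sum_zw_z\kl(\overline F_z,\overline H)}_{A(t)}+\kl(\overline H,q_1)+\sum_{z,b}w_z\,\bar p_{z\cdot b}\kl\Big(\frac{\bar p_{z1b}}{\bar p_{z\cdot b}},\frac{q_{z1b}}{q_b}\Big).
\end{equation}
If some $q_b=0$, both sides are read as infinite. The last two terms are nonnegative, so $S_0\ge\sum_jA(t_j)$. They vanish at the table
\[
p^*_{zdb}(t)=\overline H_b(t)\,\frac{\bar p_{zdb}(t)}{\bar p_{z\cdot b}(t)},\qquad \overline H_1=\overline H,\quad\overline H_0=1-\overline H.
\]
The entries of $p^*$ are bounded away from zero. Hence, by the upper bound on divergences in Section~\ref{app:prelim}, these two terms are at most $C\|q-p^*(t)\|^2$ when $\|q-p^*(t)\|\le1/C$.

Under $H_0$ we have $p_{z\cdot1}=H$ for both $z$, by \eqref{eq:null}. So $p^*$ is regular for $p$, and $x^*(t)=P^{-1}(p^*(t))$ is regular for $x^\circ(t)$. With probability tending to one, the three proportions in $x^*(t)$ are positive throughout $U$, and then its two complier coordinates are equal by \eqref{eq:null}. Apply Lemma~\ref{lem:max}, with $\alpha=0$ and $\beta=1$, to the three distinct $\theta$-coordinates of $x^*$. Keep its proportions, which may vary with the knot. This gives a feasible null sequence with $\sum_j\|\tilde x_j-x^*(t_j)\|^2=o_P(1)$. Inserting $q=P(\tilde x_j)$ in \eqref{eq:chain} yields $S_0\le\sum_jA(t_j)+o_P(1)$. Therefore
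\[
T_n=\frac{2n}m\sum_jA(t_j)+o_P(1)=T_n^{simple}+o_P(1).
\]

Finally, $2\kl(u,v)=(u-v)^2/\{v(1-v)\}+O(|u-v|^3)$ uniformly for $u,v$ in a compact subset of $(0,1)$. We have $\overline F_0-\overline H=w_1(\overline F_0-\overline F_1)$ and $\overline F_1-\overline H=-w_0(\overline F_0-\overline F_1)$, and $\sup_U|\overline F_0-\overline F_1|=O_P(n^{-1/2})$ under $H_0$. Hence, uniformly on $U$,
\[
2nA(t)=\frac{n_0n_1}n\cdot\frac{\{\overline F_0(t)-\overline F_1(t)\}^2}{\overline H(t)\{1-\overline H(t)\}}+O_P(n^{-1/2}),
\]
and the leading term is $O_P(1)$. Average over the knots. Each knot has $\overline H$-mass $1/n$ and $n/m\to(1-2\kappa)^{-1}$, which gives the second equality of the theorem.\qed

\end{document}
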